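\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\title[Sylvester's problem for 1-symmetric bodies]{Sylvester's problem for
1-symmetric convex bodies in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\allowdisplaybreaks[2]

\begin{document}

\begin{abstract}
A convex body is 1-symmetric if it is invariant under permutations and sign
changes of the coordinates. We prove that in every sufficiently large
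dimension $n$, the cube is the only 1-symmetric body which maximizes the
expected normalized volume of the convex hull of $N$ random points, for
$n < N \le \exp(n^\kappa)$. Here $\kappa > 0$ is an absolute constant. The
same holds for symmetric convex hulls, and for the moments of order
$1 \le p \le n^\kappa$ of the volume of a random simplex or crosspolytope.
This confirms conjectures of Meckes for these bodies and ranges.
\end{abstract}

\maketitle

\section{Introduction} \label{S:intro}

Let $x_1, \ldots, x_N$ be independent uniform random points in a convex
body $K \subset \R^n$, and put
$$U_{K,N} = \frac{|\conv\{x_1, \ldots, x_N\}|}{|K|}, \qquad
  V_{K,N} = \frac{|\conv\{\pm x_1, \ldots, \pm x_N\}|}{|K|},$$
the second quantity being considered when $K = -K$. We abbreviate
$U_K = U_{K,n+1}$ and $V_K = V_{K,n}$. Sylvester's problem asks which
bodies extremize the moments of these variables. Ellipsoids are the
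minimizers. Meckes \cite{M1} conjectured that among symmetric bodies the
maximum is attained by a parallelotope or a crosspolytope, and that for the
small moments of $U_K$ and $V_K$ it is attained by the cube $B_\infty^n$.

The class of bodies studied in \cite{M1} is that of the {\em 1-symmetric}
ones, which are invariant under all signed permutations of the coordinates.
Our main result identifies the maximizer in this class in high dimensions.

\begin{thm} \label{T:main}
There are absolute constants $\kappa > 0$ and $n_0$ with the following
property. Let $n \ge n_0$, and let $K \subset \R^n$ be a 1-symmetric convex
body which is not a dilate of $B_\infty^n$.
\begin{enumerate}
\item $\E U_{K,N} < \E U_{B_\infty^n,N}$ for
$n + 1 \le N \le \exp(n^\kappa)$, and $\E V_{K,N} < \E V_{B_\infty^n,N}$
for $n \le N \le \exp(n^\kappa)$.
\item $\E U_K^p < \E U_{B_\infty^n}^p$ and $\E V_K^p < \E V_{B_\infty^n}^p$
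for $1 \le p \le n^\kappa$.
\end{enumerate}
\end{thm}

In the plane, Meckes \cite{M2} proved that parallelograms are maximizers
among all symmetric bodies, by adapting the shadow systems of Campi,
Colesanti and Gronchi \cite{CCG}. In higher dimensions most work concerns
the second moments of $U_K$ and $V_K$, which are constant multiples of
$L_K^{2n}$, where $L_K$ is the isotropic constant. Schmuckenschl\"ager
\cite{Sch} showed that the cube maximizes $L_K$ among the balls $B_q^n$,
and Madiman, Nayar and Tkocz \cite{MNT} proved an entropic analogue on the
line. Necessary conditions for a maximizer of $L_K$ are given in
\cite{Rad,Kipp}. Klartag and Lehec \cite{KL} proved that $L_K$ is bounded,
which determines the maxima of $\E U_K$ and $\E V_K$ up to a factor $C^n$.
The recent preprint \cite{OAI} shows that simplices maximize $L_K$ among
all convex bodies.

No asymptotic formula in terms of $L_K$ can give Theorem \ref{T:main} by
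itself, since $K$ may be arbitrarily close to the cube. Every error has to
be small compared with the deficit in $L_K$, however small that deficit is.
The following stability theorem makes this possible. Let
$Q = Q^n = [-\sqrt3, \sqrt3]^n$, let $\cS^n$ be the family of 1-symmetric
convex bodies of volume $|Q^n|$, and let $\E_K$ denote the average over
$K$. For $K \in \cS^n$ put
$$\Delta(K) = \E_Q |x|^2 - \E_K |x|^2 = n (1 - 12 L_K^2).$$

\begin{thm} \label{T:stab}
There is an absolute constant $C$ such that for all $n \ge 3$, all
$K \in \cS^n$, and all $g : \R^n \to \R$ with
$|g(x) - g(y)| \le \|x - y\|_1$,
$$|\E_K g - \E_Q g| \le C \Delta(K).$$
\end{thm}

In particular $\Delta(K) > 0$ unless $K = Q$. The function
$\sum_j \min(x_j^2, 3)$ shows that the estimate is sharp up to the value of
$C$ for every $K$. It fails for $n = 2$, because $B_1^2$ is a square.

Section \ref{S:gen} collects the tools we need, and Section \ref{S:stab}
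contains the proof of Theorem \ref{T:stab}. In Section \ref{S:marg} we
compare the marginals of $K$ and $Q$ in generic directions. In Section
\ref{S:poly} we show that the facet normals of a random polytope are
generic in this sense, and deduce Theorem \ref{T:main}. Finally, Section
\ref{S:large} shows that the first conjecture above is false for large
moments of $U_K$. We do not settle the conjecture on small moments for
general symmetric bodies.

\section{General observations} \label{S:gen}

The letters $c, C$ and the notation $O(\cdot)$ refer to positive absolute
constants. A function is {\em invariant} if it is unchanged by signed
permutations. We write $\gamma$ for the standard Gaussian density and
$\Psi(h) = \int_h^\infty \gamma$.

The covariance matrix of a 1-symmetric body $K$ is $v$ times the identity,
and we call $v$ the variance of $K$. The following facts are standard; see
\cite{BGVV}. We have $c \le L_K \le C$. If $1/2 \le v \le 1$, then
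$B_2^n \subset K \subset 2n B_2^n$, and the marginal of $K$ in any unit
direction has an even log-concave density bounded by $Ce^{-c|h|}$. We also
use the following results.

\begin{enumerate}
\item[(a)] (Klartag \cite{Kla}, with \cite[Chapter 3]{Led}.) If $X$ is
uniform in $K$, $v \le 1$, and $F \ge 0$ is 1-Lipschitz for the Euclidean
norm, then
$$\Prob\bigl(|F(X) - (\E F(X)^2)^{1/2}| \ge r\bigr)
  \le C \exp(-cr/\sqrt{\log n}).$$
\item[(b)] (Berwald \cite{Ber}.) If $\ell \ge 0$ is concave on a convex
body $D \subset \R^d$, then $\bigl(\binom{d+r}{d} \E_D \ell^r\bigr)^{1/r}$
is nonincreasing in $r > 0$.
\item[(c)] (Harris \cite{Har}.) Two bounded coordinatewise nondecreasing
functions of independent real random variables have nonnegative covariance.
\item[(d)] (Carlen, Lieb and Loss \cite{CLL}.) If $\pi$ is a uniform random
permutation of $\{1, \ldots, k\}$ and $a_{li} \ge 0$, then
$\E \prod_l a_{l \pi(l)} \le \prod_l (\frac1k \sum_i a_{li}^2)^{1/2}$.
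\item[(e)] (Cram\'er's theorem, in Feller's form \cite{Fel}.) If $\eps_i$
are independent random signs, $\sum a_i^2 = 1$ and $|a_i| \le a \le c$,
then for $0 \le r \le a^{-1/3}$,
$$\Prob\Bigl(\sum \eps_i a_i > r\Bigr)
  = \Psi(r) \bigl(1 + O((1 + r^3) a)\bigr).$$
\end{enumerate}

Near the cube we use polar coordinates. Let
$\theta = (\theta_1, \ldots, \theta_{n-1}, \sqrt3)$, where the $\theta_j$
are independent and uniform in $[0, \sqrt3]$. For $K \in \cS^n$, the
function $R(\theta) = \|\theta\|_K^{-n}$ is symmetric and nonincreasing in
the $\theta_j$. For invariant $\psi$ we have
\begin{equation} \label{E:polar}
\E_K \psi = \E \int_0^{R(\theta)} \psi(\rho^{1/n} \theta) \, d\rho.
\end{equation}
Thus $\E R = 1$, and $\delta(K) := \E|R - 1|$ equals
$|K \triangle Q| / |Q|$. Let $\E_j$ denote integration in $\theta_j$ alone,
and put $\cI(F) = \sum_{j<n} \E|F - \E_j F|$.

\begin{lemma} \label{T:mono}
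If $F(\theta)$ is bounded and nondecreasing in each $\theta_j$, then
$$\E|F - \E F| \le \cI(F)
  \le C \Cov\Bigl(F, \sum_{j<n} (\theta_j - 1)_+\Bigr)
  \le C \Cov(F, |\theta|^2).$$
\end{lemma}
\begin{proof}
The first inequality follows by integrating out the variables one at a
time. It is enough to prove the second in one variable, and then for
$F = 1_{\{\theta_1 > a\}}$. In that case both sides are comparable to
$a(\sqrt3 - a)$. The third follows from (c), since $t^2 - (t-1)_+$ is
nondecreasing for $t \ge 0$.
\end{proof}

\section{Second moments of 1-symmetric bodies} \label{S:stab}

We prove Theorem \ref{T:stab} by showing that the cube maximizes the
average of every small invariant Lipschitz perturbation of $|x|^2$. The
argument is an induction, in which a maximizer is compared with a cylinder
over its coordinate section. We first need an inequality for concave
functions.

\begin{lemma} \label{T:concave}
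Let $d \ge 2$, and let $\ell \ge 0$ be concave on a convex body
$D \subset \R^d$, with $\E_D \ell = 1$ and $A = \E_D \ell^2 > 1$. Put
$$T = \E_D \ell^3, \quad \lambda = T^{-1/2}, \quad S = 3 - \frac{3A}{T},
  \quad \varphi = d \log\Bigl(1 + \frac{S}{d}\Bigr) - \log T.$$
Then $\varphi > 0$. If $d \ge 3$, then $\varphi \ge (1 - \lambda)/200$.
\end{lemma}
\begin{proof}
Let $a = 1/(d+1)$. The Cauchy--Schwarz inequality gives $A^2 < T$, and (b)
gives $A \le 1/\lambda_1$ and $\lambda \ge \lambda_0$, where
$$\lambda_1 = \frac{1 + a}{2}, \qquad
  \lambda_0 = \sqrt{\frac{(1+a)(1+2a)}{6}} < \lambda_1.$$
Hence $\varphi \ge \varphi_*(\lambda)$, with strict inequality if
$\lambda \ge \lambda_1$, where
$$\varphi_*(\lambda) = d \log\Bigl(1 + \frac3d
  \bigl(1 - \min(\lambda, \lambda^2/\lambda_1)\bigr)\Bigr)
  + 2 \log \lambda.$$
This function is concave on $[\lambda_0, \lambda_1]$ and on
$[\lambda_1, 1]$, and vanishes at $1$. It therefore suffices to evaluate it
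at $\lambda_0$ and $\lambda_1$. For $d = 2$ the values are $\log(250/243)$
and $0$, which gives $\varphi > 0$. For $d \ge 3$, the inequality
$\log(1+y) \ge 2y/(2+y)$ yields
\begin{align*}
\varphi_*(\lambda_1) &= \tfrac{1-a}{a} \log(1 + \tfrac{3a}{2})
  + 2 \log(1+a) - \log 4
  \ge \tfrac{6(1-a)}{4+3a} + \tfrac{4a}{2+a} - \log 4, \\
\varphi_*(\lambda_0) &= \tfrac1a \log(1+2a) + \log(1+a) - \log 6
  \ge \tfrac{2}{1+a} + \tfrac{2a}{2+a} - \log 6.
\end{align*}
Both right-hand sides decrease on $0 < a \le 1/4$ and exceed $1/200$ at
$a = 1/4$.
\end{proof}

\begin{prop} \label{T:step}
There is an absolute constant $\eta_0 > 0$ such that the following holds.
Let $\psi = |x|^2 + g$, where $g \in C^1(\R^n)$ is invariant and
$|\partial_j g| \le \eta$ for all $j$. Assume that $n \ge 4$ and
$\eta \le \eta_0$, or that $n = 3$ and $\eta = 0$. If $K \ne Q^n$ maximizes
$\E_K \psi$ over $\cS^n$, then $\E_K \psi < \E_{D' \times Q^1} \psi$ for
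some $D' \in \cS^{n-1}$.
\end{prop}
\begin{proof}
Let $d = n - 1$ and write $K = \{(y,t) : y \in D, \ |t| \le z(y)\}$. In
this proof $\E$ denotes the average over $y \in D$. Put
$$m = \E z, \quad \ell = z/m, \quad \zeta = \ell - 1, \quad
  \sigma^2 = \E \zeta^2, \quad w = \E y_1^2.$$
Since $K$ is not a cube, $\sigma > 0$, and we use the notation of Lemma
\ref{T:concave}. The variance of $K$ is
$v = m^2 T/3 = \E (\ell y_1^2)$. We have $\sigma \le 1$ and
$1 \le T \le 6$ by (b). As $L_K$ and $L_D$ lie between absolute constants,
so do $v$, $m$ and $w$.

Consider the outer and inner parallel bodies $K_r$ of $K$ relative to
$B_\infty^n$. They are 1-symmetric. If $\mathbf{n}$ is the outer unit
normal, the usual first variation formula (see \cite[Section 4]{HLYZ}) and
the symmetry of $K$ give
\begin{align*}
\frac{d}{dr}\Big|_{r=0} \int_{K_r} \psi
  &= \int_{\partial K} \psi \, \|\mathbf{n}\|_1
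  = 2n \int_D \psi(y, z(y)) \, dy, \\
\frac{d}{dr}\Big|_{r=1} \int_{rK} \psi
  &= \int_{\partial K} \psi \, \ip{x}{\mathbf{n}}
  = 2n \int_D z(y) \psi(y, z(y)) \, dy.
\end{align*}
The same formulas hold with $\psi = 1$. Rescaling $K_r$ to have volume
$|Q|$ and using the maximality of $K$, we obtain
\begin{equation} \label{E:critical}
\E \bigl[\zeta(y) \, \psi(y, z(y))\bigr] = 0.
\end{equation}

For $0 \le \tau \le 1$ and $s \in \R$, the bodies
$$K_{\tau,s} = \{(e^{-s/d} y, e^s t) : y \in D, \
  |t| \le m(1 + \tau \zeta(y))\}$$
all have the same volume, and $K_{1,0} = K$. Let $P(\tau,s)$ and
$G(\tau,s)$ be the averages of $|x|^2$ and $g$ over $K_{\tau,s}$. Then
\eqref{E:critical} says that $\partial_\tau (P + G)(1,0) = 0$. Now fix
$s = \log(\sqrt3/m)$, so that $|s| \le C$ and $K_{0,s} = D' \times Q^1$
with $D' \in \cS^{n-1}$.

We first estimate $G$. The derivative
$\partial_\tau G(\tau,0) = \E[\zeta \, g(y, m + m\tau\zeta)]$ is
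$O(\eta \sigma d)$, because $\E \zeta = 0$. It is Lipschitz in $\tau$ with
constant $\eta m \sigma^2$. Next, $\partial_s G$ is the average over the
corresponding body of
$$\tilde g = t \, \partial_t g - \tfrac1d \ip{y}{\nabla_y g},
  \qquad |\tilde g| \le \eta \bigl(|t| + \|y\|_1/d\bigr).$$
This average vanishes at $(1,0)$ by permutation invariance. Its
$\tau$-derivative is $\E[\zeta \, \tilde g(y, m + m\tau\zeta)]$, so
$\partial_s G(0,0) = O(\eta \sigma)$. Finally, when $\tau = 0$,
$\partial_s^2 G$ is the average of $\tilde g$ over the top of the cylinder
minus its average over the side, the latter taken with the cone measure on
the boundary of the base. Both are $O(\eta)$, since the mean of $\|y\|_1$
for the cone measure is $(d+1)/d$ times its mean over the base. Therefore
\begin{equation} \label{E:G}
G(0,s) - G(1,0) + \partial_\tau G(1,0) = O\bigl(\eta (\sigma^2 + s^2)\bigr).
\end{equation}

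For $P$ we calculate
$$P(1,0) = (d+1) v, \quad \partial_\tau P(1,0) = d(v - w) + vS, \quad
  P(0,s) = dw e^{-2s/d} + \frac{v e^{2s}}{T}.$$
By \eqref{E:critical}, $dw = v(d + S) + O(\eta \sigma d)$. It follows that
\begin{equation} \label{E:P}
P(0,s) - P(1,0) + \partial_\tau P(1,0) = vB + O(\eta \sigma |s|),
\end{equation}
where, by the inequality $y \ge 1 + \log y$,
$$B = (d+S) e^{-2s/d} + \frac{e^{2s}}{T} - (d+1)
  \ge \varphi + c (2s - \log T)^2.$$
Thus $B > 0$, which finishes the proof when $\eta = 0$. For $d \ge 3$,
observe that $\log T \le C(1 - \lambda)$ and
$1 - \lambda \ge 1 - 1/A \ge \sigma^2/2$. Lemma \ref{T:concave} then gives
$B \ge c(\sigma^2 + s^2)$. Adding \eqref{E:G} and \eqref{E:P} proves the
proposition if $\eta_0$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:stab}]
Each $\cS^n$ is compact, so maximizers exist. We begin with $n = 3$. Planar
symmetric bodies satisfy $12 L_K^2 \le 1$ by \cite[Corollary 2.10]{M2}.
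Proposition \ref{T:step} with $g = 0$ therefore shows that $\Delta(K) > 0$
for all $K \in \cS^3$ other than $Q^3$. By \eqref{E:polar} and Lemma
\ref{T:mono}, for $K$ near $Q^3$,
$$\Delta(K) = \Cov(-R, |\theta|^2) + O\bigl(\E (R-1)^2\bigr)
  \ge \delta(K) \bigl(c - C \|R - 1\|_\infty\bigr).$$
By compactness, $\Delta(K) \ge c \, \delta(K)$ on all of $\cS^3$. The
bodies in $\cS^3$ are uniformly bounded, so the theorem holds for $n = 3$.

Fix $0 < \eta \le \eta_0$ such that, when $n = 3$, the cube maximizes
$\E_K (|x|^2 + g)$ over $\cS^n$ for every invariant $g \in C^1$ with
$|\partial_j g| \le \eta$. The same statement follows for all $n \ge 3$ by
induction from Proposition \ref{T:step}, since averaging $g$ over the last
coordinate preserves the hypotheses on $g$. For a general $g$ as in the
theorem, we mollify it, average it over signed permutations, and apply this
statement to $\pm \eta g$.
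\end{proof}

\section{Marginals of 1-symmetric bodies} \label{S:marg}

From now on $n$ is large, and
$$\Lambda = n^{2\kappa}, \qquad \beta = n^{-0.03}.$$
Only finitely many fixed powers of $\Lambda$ will occur. We take $\kappa$
so small that all of them are at most $n^{0.0001}$.

Call $u \in S^{n-1}$ {\em regular} if $\|u\|_\infty \le n^{-1/200}$ and
\begin{equation} \label{E:dioph}
\sum_i \sin^2(r u_i) \ge c_0 \min(r^2, n)
  \qquad \text{for all } |r| \le n^4.
\end{equation}
Conditions of this kind are used in \cite{KS}. If $c_0$ is a small absolute
constant, then \eqref{E:dioph} fails only on a set of normalized measure
$e^{-cn}$. To see this, write $u = g/|g|$ with $g$ standard Gaussian.
Outside an event of probability $e^{-cn}$ we have
$\sqrt n/2 \le |g| \le 2 \sqrt n$, and at least $cn$ of the $|g_i|$ lie in
$[1/2, 1]$. This gives $\sum \sin^2(r g_i) \ge c n r^2$ for $|r| \le 1$.
For $1 \le r \le n^4$ we have $\E \sin^2(r g_i) > 2/5$, and Hoeffding's
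inequality on a grid of mesh $1/100$ gives $\sum \sin^2(r g_i) \ge n/5$.

\begin{prop} \label{T:marg}
Let $K \in \cS^n$ have $0 < \Delta = \Delta(K) \le \beta n$, and put
$$\cD(u,h) = \E_Q (\ip{x}{u} - h)_+ - \E_K (\ip{x}{u} - h)_+.$$
\begin{enumerate}
\item \label{I:all} $|\cD(u,h)| \le C \Delta$ for all $u \in S^{n-1}$ and
$h \in \R$.
\item \label{I:bulk} $\cD(u,h) \ge n^{-3} \gamma(h) \Delta$ if $u$ is
regular and $|h| \le \Lambda^3$.
\item \label{I:tail} $|\cD(u,h)| \le C e^{-\Lambda^3} \Delta$ if $u$ is
regular and $h \ge \Lambda^3$.
\end{enumerate}
\end{prop}

Part (\ref{I:all}) is immediate from Theorem \ref{T:stab}. For the other
parts we symmetrize the test function. Let $\pi$ be a uniform random
permutation, let $\eps_l$ be independent random signs, and put
$$Y_x = \sum_l \eps_l x_l u_{\pi(l)}, \qquad
  \phi(x) = \frac{2n}{\gamma(h)} \E (Y_x - h)_+.$$
Then $\phi$ is convex and invariant, and
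$\E_Q \phi - \E_K \phi = 2n \cD(u,h)/\gamma(h)$. Its partial derivatives,
which we understand as one-sided, are close to those of $|x|^2$.

\begin{lemma} \label{T:grad}
Let $u$ be regular and $|h| \le \Lambda^3$. If $x \in [0, \Lambda^9]^n$ and
$\xi = \bigl| |x|^2/n - 1 \bigr| \le \Lambda^{-7}$, then
$$\partial_j \phi(x) = 2 x_j + O(\xi \Lambda^6 x_j + n^{-1/500}).$$
\end{lemma}
\begin{proof}
Put $v = |x|^2/n$. Condition on $\pi(j) = i$, and let $Y'$ be the sum $Y_x$
with its $j$th term omitted. Let $g$ be an independent standard Gaussian
variable. We find the density of $Y' + n^{-2} g$ at a point $y$ with
$|y| \le \Lambda^3 + 1$. It equals
$\frac{1}{2\pi} \int_\R M(z) e^{-zy} \, dr$, where $z = y/v + \sqrt{-1}\, r$
and
$$M(z) = e^{z^2/(2n^4)} \, \E \prod_{l \ne j} \cosh(z x_l u_{\pi(l)}).$$

Suppose first that $|r| \le \Lambda^4$. The product is
$\exp(z^2 \Sigma/2 + O(\Lambda^C n^{-1/100}))$, where
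$\Sigma = \sum_{l \ne j} x_l^2 u_{\pi(l)}^2$. We have
$\E \Sigma = v + O(n^{-1/100})$. By (d), for $|s| \le n^{1/400}$,
$$\E e^{s(\Sigma - \E \Sigma)}
  \le \exp\Bigl(\frac{C s^2}{n} \sum_l x_l^4 \sum_k u_k^4\Bigr) \le C.$$
Hence $M(z) = e^{v z^2/2} (1 + O(\Lambda^C n^{-1/400}))$. Note that
$v z^2/2 - zy = -y^2/(2v) - v r^2/2$.

Next suppose that $\Lambda^4 \le |r| \le n^3$. Removing $u_i$ preserves
\eqref{E:dioph} with $c_0/2$ in place of $c_0$. The identity
$|\cosh(a + \sqrt{-1}\, b)|^2 = 1 + \sinh^2 a - \sin^2 b$ and (d) give
$$|M(z)| \le \exp\Bigl(C \Lambda^6
  - c \sum_{l \ne j} \min(r^2 x_l^2/n, 1)\Bigr) \le e^{-c \Lambda^8},$$
since the sum is at least $c \min(r^2, n \Lambda^{-18})$. This range is
therefore negligible. So is the range $|r| > n^3$, because of the Gaussian
factor in $M$.

The density is thus $v^{-1/2} \gamma(y/\sqrt v)$, up to a relative error
$O(\Lambda^C n^{-1/400})$. As $\Prob(|g| > n) \le 2 e^{-n^2/2}$, we obtain
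for $0 \le b \le \Lambda^9 n^{-1/200}$ that
$$\Prob(|Y' - h| \le b) = \gamma(h) \Bigl[ 2b
  \bigl(1 + O(\xi \Lambda^6 + \Lambda^C n^{-1/400})\bigr) + O(1/n) \Bigr],$$
and likewise for open and half-open intervals. Up to the choice of
endpoints, the conditional expectation of $\partial_j (Y_x - h)_+$ is
$\frac12 |u_i| \, \Prob(|Y' - h| \le |u_i| x_j)$. Averaging over $i$ proves
the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{T:marg}]
We prove (\ref{I:bulk}) in two cases.

{\em Case 1: $\Delta \ge e^{-\Lambda^8}$.} Let
$$\Omega = \bigl\{x : \|x\|_\infty \le \Lambda^9, \
  \bigl| |x|^2 - n \bigr| \le 2 \beta n \bigr\}.$$
By (a) and the tail bound for marginals, $\Omega^c$ has probability at most
$e^{-c\Lambda^9}$ in both $K$ and $Q$. Two points $x, y$ of $\Omega$ with
nonnegative coordinates are joined in $\Omega$ by the path with coordinates
$((1-t) x_j^2 + t y_j^2)^{1/2}$, each of which is monotone. By Lemma
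\ref{T:grad} and invariance, $\phi - |x|^2$ is therefore
$O(n^{-1/500})$-Lipschitz on $\Omega$ for the $\ell_1$ norm. Extend its
restriction to a function $g$ on $\R^n$ with the same Lipschitz constant.
On $K \cup Q$ we have $|\phi - |x|^2 - g| \le e^{\Lambda^6}$. Theorem
\ref{T:stab} now gives
$$\E_Q \phi - \E_K \phi \ge \Delta - C n^{-1/500} \Delta
  - 2 e^{\Lambda^6 - c \Lambda^9} \ge \Delta/2.$$

{\em Case 2: $\Delta < e^{-\Lambda^8}$.} Here $\Omega^c$ need not be
negligible, and we argue by monotonicity. Write $\delta = \delta(K)$.
Theorem \ref{T:stab} for the function $(\|x\|_\infty - \sqrt3)_+$ shows
that $|K \setminus (1 + \sqrt\Delta) Q| \le C \sqrt\Delta \, |Q|$. Hence
$\delta \le C n \sqrt\Delta \le e^{-\Lambda^8/3}$.

Let $r_0 = \|\sqrt3 e_n\|_K = \min \|\theta\|_K$, and let $\theta^*$ be
obtained from $\theta$ by multiplying the first $n-1$ coordinates by
$1 - 1/n$. Its density with respect to the law of $\theta$ is at most $e$,
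and $\|\theta^*\|_K \le (1 - 1/n) \|\theta\|_K + r_0/n$. Since
$\|\theta\|_K \le \sqrt{3n}$,
$$(1 - r_0)/n \le 4 \E \bigl| \|\theta\|_K - 1 \bigr|
  \le 4 \sqrt{3n} \, \delta.$$
It follows that $R \le 1 + 1/n$ and $|\partial_j R| \le 2n$.

Put $\phi_\rho(\theta) = \phi(\rho^{1/n} \theta)$, which is nondecreasing
in each $\theta_j$. By \eqref{E:polar} and $\E R = 1$,
\begin{multline} \label{E:layers}
\E_Q \phi - \E_K \phi
  = \int_0^2 \Cov(1_{\{R \le \rho\}}, \phi_\rho) \, d\rho \\
  - \int_0^2 \bigl(\Prob(R > \rho) - 1_{\{\rho < 1\}}\bigr)
    (\E \phi_\rho - \E \phi_1) \, d\rho.
\end{multline}
Let $F = \min(1 - R, 1/2)$. As $\E F \le 0$, Lemma \ref{T:mono} gives
$\cI(F) \ge 2 \E F_+ \ge \delta/2$.

The first integrand in \eqref{E:layers} is nonnegative by (c). Let
$m = \lfloor n \Lambda^{-7}/10 \rfloor$ and $1/2 \le \rho \le 2$. Whatever
the values of $\theta_1, \ldots, \theta_m$, Hoeffding's inequality shows
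that Lemma \ref{T:grad} applies to $\rho^{1/n} \theta$ with conditional
probability at least $1 - e^{-\sqrt n}$. Consequently
$$\E[\phi_\rho \mid \theta_1, \ldots, \theta_m]
  - \sum_{j \le m} (\theta_j - 1)_+$$
is nondecreasing in each variable. Apply (c), first conditionally on
$\theta_1, \ldots, \theta_m$ and then to this function. Integrating over
$1/2 \le \rho \le 2$, we find that the first integral is at least
$$\Cov\Bigl(F, \sum_{j \le m} (\theta_j - 1)_+\Bigr)
  \ge c \Lambda^{-7} \cI(F),$$
by the symmetry of $F$ and Lemma \ref{T:mono}.

The function $\E \phi_\rho$ is convex and nondecreasing in $\log \rho$. Its
slope at $\rho = 2$ is $O(1)$, by Lemma \ref{T:grad} and the trivial bound
$|\partial_j \phi| \le 2n/\gamma(h)$ on the exceptional event. So
$|\E \phi_\rho - \E \phi_1| \le C |\log \rho|$ for $\rho \le 2$, and the
second integral in \eqref{E:layers} is at most
$$C \E (R \log R - R + 1) \le C \E F^2 \le C \delta/n + C \E G,
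  \qquad G = (F - 1/n)_+^2.$$

We bound $\E G$ by its entropy $\Ent G = \E G \log (G/\E G)$. Fix all the
variables except $\theta_j$, and let $b^2 > 0$ be the maximum of $G$ on
this segment. The bound on $\partial_j R$ gives $\E_j G \ge b^3/(32n)$.
Since $y \log y - y + 1 \le |y - 1| \max(1, \log y)$, the entropy of $G$ on
the segment is at most
$$\log(32n/b) \, \E_j |G - \E_j G|
  \le 4b \log(32n/b) \, \E_j |F - \E_j F|.$$
Here $b \le 1/2$, so the subadditivity of entropy \cite[Chapter 5]{Led}
yields $\Ent G \le C \cI(F) \log n$. On the other hand
$\Prob(G > 0) \le n \delta$, so $\Ent G \ge c \Lambda^8 \E G$ by Jensen's
inequality. Altogether,
$$\E_Q \phi - \E_K \phi \ge
  \bigl(c \Lambda^{-7} - C/n - C \Lambda^{-8} \log n\bigr) \cI(F)
  \ge c \Lambda^{-7} \delta.$$
Since $\Delta \le 3n \delta$, this completes the proof of (\ref{I:bulk}).

For (\ref{I:tail}), let
$\Omega' = \{x : \|x\|_\infty \le \Lambda^9, \ |x|^2 \le 4n\}$. On this
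convex set $\E e^{Y_x} \le C$ by (d), so the partial derivatives of
$\E (Y_x - h)_+$ are bounded by $\Prob(Y_x \ge h) \le C e^{-h}$. Extend
this function from $\Omega'$ with the same Lipschitz constant and apply
Theorem \ref{T:stab}. In Case 1 the extension causes an error of at most
$e^{-c \Lambda^9} \le e^{-\Lambda^3} \Delta$. In Case 2 it causes no error,
since $K \cup Q \subset \Omega'$.
\end{proof}

\section{Random polytopes in 1-symmetric bodies} \label{S:poly}

Fix one of the two kinds of convex hull, and a pair $(N,p)$ allowed in
Theorem \ref{T:main}. Thus $p$ and $\log N$ are at most $\sqrt\Lambda$, and
$p = 1$ unless $N$ has its least value. For an even probability measure
$\mu$ with a bounded, compactly supported density $\varrho$, let $M_N(\mu)$
be the $p$th moment of the unnormalized volume of the hull of $N$ points
with law $\mu$.

Let $f_u$ be the density of $\ip{x}{u}$ under $\mu$, and let
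$t_u(h) = \int_h^\infty f_u$. With $H = \{y : \ip{y}{u} = h\}$ and
$\tilde y = y + (1 - h) u$, put
$$W(u,h) = \int_{H^n} |\det(\tilde y_1, \ldots, \tilde y_n)|^{p+1}
  \prod_i \varrho(y_i) \, dy_i.$$
The determinant is $(n-1)!$ times the volume of
$\conv\{y_1, \ldots, y_n\}$. Define
$$d\nu(u,h) = W(u,h) \, \omega(t_u(h)) \, dh \, du,$$
where $du$ is the uniform probability measure on $S^{n-1}$. Here
$\omega(t) = (1-t)^{N-n-1}$ for ordinary hulls, and
$\omega(t) = (1-2t)^{N-n-1} 1_{\{t < 1/2\}}$ for symmetric hulls with
$N > n$. For symmetric hulls with $N = n$, we instead let $\nu$ be the
measure on $S^{n-1} \times \{0\}$ with density
$$\int_{(u^\perp)^{n-1}} |\det(y_1, \ldots, y_{n-1})|^{p+1}
  \prod_i \varrho(y_i) \, dy_i.$$
We call this the {\em linear case}.

If one of the $N$ points is fixed at $x$, the $p$th moment of the volume
becomes
\begin{equation} \label{E:kernel}
M_{N-1}(\mu) + b_N \int (\ip{x}{u} - h)_+^p \, d\nu(u,h),
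\end{equation}
where $b_N > 0$ does not depend on $\mu$. Indeed, adding $x$ to a polytope
increases its volume by $\frac1n \sum_F |F| (\ip{x}{u_F} - h_F)_+$, where
$u_F$ and $h_F$ are the outer normal and the support number of the facet
$F$. Adding $\pm x$ to a symmetric polytope increases its volume by twice
this amount. The factor $\omega$ is the probability that $n$ given points
in $H$ span a facet with normal $u$. So \eqref{E:kernel} follows from the
affine Blaschke--Petkantschin formula \cite[Section 7.2]{SW}. When $N$ has
its least value, the volume is the area of a base times a height,
$M_{N-1} = 0$, and the affine or linear formula gives \eqref{E:kernel} for
every $p$.

\begin{prop} \label{T:facets}
There is a number $Z > 0$, depending only on $n$, $N$, $p$ and the kind of
hull, with the following property. Let $0 \le \alpha \le \beta$, and let
$\mu$ be a convex combination of the uniform measures on two 1-symmetric
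bodies with variances in $[1 - \alpha, 1]$. Put
$$\eps = (n^{-1/20} + \alpha) \Lambda^{10}, \qquad
  \cG = \{(u,h) : u \text{ is regular}, \ |h| \le \Lambda\}.$$
Then $\nu(\cG^c) \le \exp(-n^{0.98}) \, \nu(\cG)$, and
$$\iint (\ip{x}{u} - h)_+^p \, d\mu(x) \, d\nu(u,h) = Z e^{O(n \eps)}.$$
\end{prop}

Before proving this, we deduce the main theorem.

\begin{proof}[Proof of Theorem \ref{T:main}]
We may assume that $K \in \cS^n$, so that $\Delta = \Delta(K) > 0$ by
Theorem \ref{T:stab}. Let $\mu_K$ be the uniform measure on $K$. We must
show that $M_N(\mu_K) < M_N(\mu_Q)$.

Suppose first that $\Delta > \beta n$, and let $K'$ be the dilate of $K$
with variance $1$. By \eqref{E:kernel} and Proposition \ref{T:facets} with
$\alpha = 0$, the increments $M_k - M_{k-1}$ for $K'$ and for $Q$ agree up
to a factor $\exp(n^{0.96})$, for all relevant $k \le N$. Summing them,
$$M_N(\mu_K) = (1 - \Delta/n)^{np/2} M_N(\mu_{K'})
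  \le \exp(n^{0.96} - n^{0.97}/2) \, M_N(\mu_Q) < M_N(\mu_Q).$$

Now suppose that $\Delta \le \beta n$. Let
$\mu_s = (1-s) \mu_Q + s \mu_K$, and let $\nu_s$ be the associated measure.
By \eqref{E:kernel},
$$\frac{d}{ds} M_N(\mu_s) = -N b_N \int \cD_p(u,h) \, d\nu_s(u,h),$$
where $\cD_1 = \cD$ and, for $p > 1$ and $|h| \le 2n$,
$$\cD_p(u,h) = p(p-1) \int_0^{4n} r^{p-2} \, \cD(u, h + r) \, dr.$$
The weight $p(p-1) r^{p-2}$ has mass at least $1$ on $[0,1]$ and at most
$e^\Lambda$ on $[0,4n]$. So Proposition \ref{T:marg} gives
$\cD_p \ge e^{-\Lambda^2} \Delta$ on $\cG$, and
$\cD_p \ge -C e^\Lambda \Delta$ on the whole support of $\nu_s$. By
Proposition \ref{T:facets} with $\alpha = \beta$, the derivative is
negative for $0 \le s \le 1$.
\end{proof}

It remains to prove Proposition \ref{T:facets}. The main difficulty is to
exclude normals with a few large coordinates. Such normals are rare on the
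sphere, but the factor $f_u^n$ in $W$ can be exponentially larger for them.
We compare the two effects using the Gaussian isoperimetric function
$I = \gamma \circ \Psi^{-1}$, which is concave and satisfies $I'' = -1/I$.
The argument sharpens the reverse isoperimetric inequality for Gaussian
convolutions of Bakry and Ledoux \cite{BL}.

\begin{claim} \label{C:density}
Let $u \in S^{n-1}$ and $A \subset \{1, \ldots, n\}$. Put
$a^2 = \sum_{i \in A} u_i^2$ and $b^2 = 1 - a^2$. Suppose that $b > 0$ and
that $|u_i| \le n^{-1/10} b$ for $i \notin A$. Then for all $h$,
$$f_u(h) \le b^{-1} \exp(\eps - a^2 \Lambda^{-4})
  \bigl(I(t_u(h)) + e^{-\Lambda^3}\bigr).$$
If $A$ is empty and $|h| \le 2\Lambda$, then both $f_u(h)$ and $I(t_u(h))$
equal $\gamma(h) e^{O(\eps)}$.
\end{claim}
\begin{proof}
First let $X$ be uniform in a single body of variance $1$. We drop the
subscript $u$ and assume $h \ge 0$. Put
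$$Y = \sum_{i \in A} u_i X_i, \quad
  \Xi_h = \Psi\Bigl(\frac{h - Y}{b}\Bigr), \quad T(h) = \E \Xi_h, \quad
  \tau = n^{-1/20} \Lambda^6.$$
By (a), with probability at least $1 - e^{-\Lambda^4}$,
$$\|X\|_\infty \le \Lambda^5, \qquad
  \Bigl| b^{-1} \Bigl(\sum_{i \notin A} u_i^2 X_i^2\Bigr)^{1/2} - 1 \Bigr|
  \le \Lambda^5 n^{-1/10}.$$
Condition on all the $|X_i|$ and on $Y$. The signs of the coordinates
outside $A$ are independent and uniform. Using (e) for deviations up to
$\Lambda^2$ and monotonicity beyond, we obtain, uniformly in $h$,
\begin{equation} \label{E:tails}
t(h) = (1 + O(\tau^2)) \, T(h) + O(e^{-\Lambda^4/3}).
\end{equation}

We have $-b T'(h) = \E I(\Xi_h)$. Since $Y$ is symmetric,
$\Psi(h/b) \le T(h) \le 1/2$. Since $Y$ is also log-concave with variance
$a^2$, the event $Y \le -a/2$ has probability at least $c$, and on this
event $\Xi_h \le (1 - a/4) T(h)$. Taylor's formula gives, with $T = T(h)$,
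$$I(\Xi_h) \le I(T) + I'(T)(\Xi_h - T) - \frac{(T - \Xi_h)_+^2}{2 I(T)}.$$
As long as $T \ge e^{-3\Lambda^3}$ we have
$c \le I(T)/T \le C \Lambda^{3/2}$, and therefore
$$-b T'(h) \le I(T) (1 - c a^2 \Lambda^{-3}).$$
In particular, $T$ changes by a factor $1 + O(\tau \Lambda^2)$ on
$[h, h + b\tau]$ whenever $t(h) \ge e^{-2\Lambda^3}$. For such $h$, the
log-concavity of $t$ and \eqref{E:tails} yield
$$\frac{f(h)}{t(h)} \le \frac{1}{b\tau} \log \frac{t(h)}{t(h + b\tau)}
  \le \frac{I(t(h))}{b \, t(h)}
  \exp\bigl(O(\tau \Lambda^2) - c a^2 \Lambda^{-3}\bigr).$$
For larger $h$ we use the monotonicity of $f$ and the bound
$I(e^{-2\Lambda^3}) \le e^{-\Lambda^3}$. If $A$ is empty, then $T = \Psi$,
and the difference quotient over $[h - \tau, h]$ gives a matching lower
bound for $f(h)$ when $h \le 3\Lambda$.

For a general $\mu$, rescale each of the two bodies to have variance $1$,
and use the concavity of $I$ for the first assertion. The rescaling costs a
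factor $e^{O(\alpha \Lambda^2)}$.
\end{proof}

\begin{claim} \label{C:det}
Let $Z_0 = (n!)^{(p+1)/2}$. For all $u$ and $h$,
$$W(u,h) \le Z_0 e^{n\eps} \bigl(f_u(h) + e^{-\Lambda^3}\bigr)^n.$$
If $\|u\|_\infty \le n^{-1/10}$ and $|h| \le \Lambda$, then
$W(u,h) \ge Z_0 e^{-n\eps} f_u(h)^n$. In the linear case the same bounds
hold for the density of $\nu$, with the exponent $n$ replaced by $n - 1$.
\end{claim}
\begin{proof}
Let $K$ be one of the two bodies, and let $A \subset K \cap H$ be a Borel
set. One of the points $\pm u$, say $x_0$, is at distance at least $1$ from
$H$, and it lies in $K$. The points $(1-s) y + s x_0$ with $y \in A$ and
$0 \le s \le 1/(3n)$ lie in $K \cap (A + B_2^n)$, and they fill a volume of
at least $|A|/(5n)$. Hence $\int_A \varrho \le 5n \, \mu(A + B_2^n)$ for
every Borel set $A \subset H$. By (a), for every subspace $E$ of dimension
$l$,
\begin{equation} \label{E:shell}
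(1 - \alpha) \sqrt l - \Lambda^4 \le |P_E y| \le \sqrt l + \Lambda^4
\end{equation}
for all $y \in H$ outside a set on which $\varrho$ has integral at most
$e^{-2\Lambda^3}$. Here $P_E$ is the orthogonal projection.

Write the determinant as a product of the lengths of projections of the
$\tilde y_i$ onto subspaces of dimensions $n, n-1, \ldots, 1$, each
subspace determined by the preceding points. We have
$|P_E \tilde y| \le |P_{E'} y| + 1$ with $E' = P_{u^\perp} E$. By
\eqref{E:shell} and $|y| \le 2n$, the integration in dimension $l$
contributes at most
$(f_u(h) + e^{-\Lambda^3}) (\sqrt l + 2\Lambda^4)^{p+1}$. Multiplying these
bounds proves the upper estimate.

For the lower estimate, let $\lambda_1 \le \cdots \le \lambda_{n-1}$ be the
eigenvalues of the covariance of $\mu$ conditioned on $H$. Jensen's
inequality and the expansion of the squared determinant give
$$W(u,h) \ge f_u(h)^n \, (n! \, \lambda_1 \cdots \lambda_{n-1})^{(p+1)/2}.$$
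By Claim \ref{C:density}, $f_u(h) \ge e^{-\Lambda^2}$, and each of the two
bodies contains a point with $\ip{x}{u} = 2h$. Each also contains $B_2^n$,
so its section by $H$ contains a disc of radius $1/2$. Thus
$\lambda_1 \ge c/n^2$. Next let $l = \lceil \sqrt n \rceil$. The span of
the first $l+1$ eigenvectors contains an $l$-dimensional subspace $E$
orthogonal to the conditional mean. Applying \eqref{E:shell} to $E$ gives
$\lambda_{l+1} \ge 1 - O(\alpha + \Lambda^4 n^{-1/4})$. These two bounds
prove the lower estimate. The linear case is the same, with $h = 0$ and
$y_i$ in place of $\tilde y_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{T:facets}]
Put $Z = Z_0 J$, where $J = \int_0^1 I(t)^{n-1} \omega(t) \, dt$. In the
linear case put $J = \gamma(0)^{n-1}$ and omit the integrations in $h$
below. The interval $[1/(8N), 1/(4N)]$ shows that
$J \ge e^{-2n\sqrt\Lambda}$. Contributions of size
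$Z_0 e^{-c \Lambda n}$ are therefore at most $e^{-n} Z$, and we call them
negligible. Since $\nu$ is supported in $|h| \le 2n$, Claim \ref{C:det}
shows that the set where $f_u(h) \le e^{-c\Lambda}$ is negligible. This
includes the set $|h| > \Lambda$.

Given $u$, start with $A$ empty, and add the largest remaining coordinate
to $A$ until the hypothesis of Claim \ref{C:density} holds or
$b < e^{-\Lambda}$. Each step multiplies $b^2$ by at most $1 - n^{-1/5}$,
so the process ends with $|A| \le m = \lceil n^{1/4} \rceil$. For a fixed
set $A$ of size $m$, the beta distribution of $b^2$ gives
$$\int b^{-(n-m-1)} \, du
  = \frac{\Gamma(\frac12) \Gamma(\frac n2)}
         {\Gamma(\frac{m+1}{2}) \Gamma(\frac{n-m}{2})} \le n^m.$$
The same bound holds for smaller sets. Summing over $A$, we obtain for the
function $b = b(u)$ produced by the process
\begin{equation} \label{E:beta}
\int b(u)^{-(n-m-1)} \, du \le n^{3m}.
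\end{equation}
The directions with $b(u) < e^{-\Lambda}$ thus have measure at most
$e^{-\Lambda n/2}$. As $f_u \le C$, their contribution is negligible.

For the remaining directions, use Claims \ref{C:density} and \ref{C:det}
and substitute $t = t_u(h)$. Apart from negligible terms, the density of
the $u$-marginal of $\nu$ is at most
\begin{equation} \label{E:normal}
Z \, b^{-(n-1)} \exp\bigl(C n \eps - (n-1) a^2 \Lambda^{-4}\bigr).
\end{equation}
By \eqref{E:beta} and $b \ge e^{-\Lambda}$, the integral of $b^{-(n-1)}$
over these directions is at most $n^{3m} e^{\Lambda m} \le e^{n\eps}$. So
$\nu$ has total mass at most $Z e^{Cn\eps}$, and the directions with
$a \ge n^{-1/200}$ contribute at most $Z \exp(-n^{0.985})$. If
$a < n^{-1/200}$, then $\|u\|_\infty \le n^{-1/200}$ and
$b^{-n} \le \exp(n^{0.99})$. Such a direction is regular unless it violates
\eqref{E:dioph}, which happens on a set of measure $e^{-cn}$. By
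\eqref{E:normal}, that set contributes at most $Z e^{-cn}$. We conclude
that
$$\nu(\cG^c) \le 2 Z \exp(-n^{0.985}).$$

Conversely, let $\cG_0$ be the part of $\cG$ where
$\|u\|_\infty \le n^{-1/10}$. The corresponding directions have measure at
least $1/2$. The lower bounds in the two claims and the same substitution
give $\nu(\cG_0) \ge Z e^{-Cn\eps}$, because the values of $t$ which
correspond to $|h| > \Lambda$ contribute at most $e^{-c\Lambda n}$ to $J$.
Since $n \eps \le n^{0.971}$, the first assertion follows.

Finally, $\int (\ip{x}{u} - h)_+^p \, d\mu$ is at most $(4n)^p$ on the
support of $\nu$. On $\cG_0$ it is at least
$t_u(\Lambda + 1) \ge e^{-\Lambda^2}$, by Claim \ref{C:density}. This gives
the second assertion.
\end{proof}

\section{Large moments} \label{S:large}

Some bound on $p$ is needed in Theorem \ref{T:main}. As noted in \cite{M1},
$\|V_{B_1^n}\|_\infty = 1 > \|V_{B_\infty^n}\|_\infty$ for $n \ge 3$. For
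random simplices, neither of the two conjectured bodies is a maximizer once
$p$ is large. The example below is of the type considered by F\'ary and
R\'edei \cite{FR}.

\begin{prop} \label{T:counter}
For every $n \ge 4$ there is a symmetric convex body $K \subset \R^n$ such
that $\E U_K^p > \max(\E U_{B_1^n}^p, \E U_{B_\infty^n}^p)$ for all
sufficiently large $p$.
\end{prop}
\begin{proof}
As $p \to \infty$, $\|U_K\|_p$ tends to the largest normalized volume of a
simplex in $K$, and the vertices of a largest simplex may be taken to be
extreme points. For $B_1^n$ this volume is $2 \cdot 2^{-n}$. For
$B_\infty^n$, Hadamard's inequality bounds it by
$2^{-n} (n+1)^{(n+1)/2}/n!$, which is less than $\frac83 \, 2^{-n}$ when
$n \ge 4$.

Let $K$ be the orthogonal projection of $B_1^{n+1}$ along
$e_1 + \cdots + e_5$. The facet with sign vector $(\eps_i)$ projects onto a
set whose volume is proportional to $|\eps_1 + \cdots + \eps_5|$, and these
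projections cover $K$ twice. The mean of this quantity over all signs is
$15/8$. The facet with all signs positive therefore projects onto a simplex
of normalized volume $5/(2^n \cdot 15/8) = \frac83 \, 2^{-n}$.
\end{proof}

\end{document}
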